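# Optimal Tariffs for Linear-Quadratic Games with Concave Interaction: Water-Filling Beats Divide-and-Conquer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells a divisible good on a network with linear-quadratic payoffs and a strictly concave interaction function. We ask how much revenue she can secure with nonlinear tariffs if the Nash equilibrium (NE) must be unique. First, we solve this problem on every network that satisfies Kolmogorov's cycle condition, including all undirected networks, trees and acyclic networks, at any strength of interaction. The optimal quantities solve a convex program, and the tariffs follow an explicit water-filling rule that treats symmetric agents identically. This differs from potential games, where divide-and-conquer offers are known to be optimal. Second, on undirected networks divide-and-conquer is strictly suboptimal, and its worst-case share of the optimal revenue is exactly $1/4$. Menus with $k$ items secure a share of at least $\cos^4(\pi/(2k+2))$, and their loss is of order $k^{-2}$ in every such game. Lastly, without the cycle condition the optimal revenue is NP-hard to approximate within $2^n$, even on nearly symmetric networks with $n$ identical agents.

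## I. Introduction

The value of many goods to a consumer depends on how much her peers consume. Linear-quadratic network games [1] are a standard model of this effect, and Candogan, Bimpikis and Ozdaglar [2] found a monopolist's optimal per-unit prices in them. Cai, Zhang and Wai [3] introduced diminishing peer effects by passing each neighbor's action through a concave *interaction function* $f$. When the interaction is weak enough to make the NE unique, they reduced optimal pricing to a concave maximization and showed that network information has value even on undirected networks.

In [3] the interaction is nonlinear, but payments are linear. This paper asks what the monopolist should do when payments may also be nonlinear and the NE must still be unique. The uniqueness requirement is the source of the difficulty. Without it, she could offer every agent the efficient quantity at its full value, but rejection by everyone would be another NE.

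Earlier work on network pricing has treated nonlinear utilities with per-unit prices [4], and nonlinear prices that screen private information [5]. Our question belongs to the literature on unique implementation. Segal [6] reduced such problems, under increasing externalities, to an optimization over monotone paths along which agents raise their trades in turn, possibly several times. Explicit solutions have mostly taken the form of *divide-and-conquer*: the agents are ranked, and each receives one offer that is acceptable once her predecessors accept. This is the case for binary actions [7]–[9]. For general actions, Chan [10] proved that divide-and-conquer is optimal when payoffs form a weighted potential game, which covers undirected networks with linear interaction. A related problem with one contracted agent and one outsider is studied in [11].

A strictly concave $f$ destroys the weighted potential, since the cross derivatives $G_{ij}f'(x_j)$ and $G_{ji}f'(x_i)$ of two linked agents are no longer proportional. Thus [10] does not apply, and to our knowledge the path problem of [6] has not been solved for these games. Our results are as follows.

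- We find the optimal revenue and explicit tariffs on all networks satisfying Kolmogorov's cycle condition. This condition is also necessary for our revenue formula to hold for all payoff parameters.
- On undirected networks, we show that divide-and-conquer loses a factor of exactly $4$ in the worst case. No finite menu is optimal, and the loss from $k$-item menus is $\Theta(k^{-2})$.
- We show that arbitrarily small asymmetries in the link weights make the optimal revenue inapproximable, even under the assumptions that make per-unit pricing tractable in [3].

The main idea is to rank *units of the good* instead of agents. Bernstein and Winter [8] rank agents by comparing their mutual influence pair by pair. We make this comparison for every pair of units. Under concavity, an agent's early units are more influential than her late ones, so the best ranking interleaves the agents.

## II. Network Game & Optimal Tariffs

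There are $n$ agents. The matrix $\mathbf G\in\mathbb R_+^{n\times n}$ has zero diagonal, and $G_{ij}$ is the influence of agent $j$ on agent $i$. The network is *undirected* if $\mathbf G=\mathbf G^\top$. Vector inequalities are entrywise, and $z_+=\max\{z,0\}$.

The monopolist publicly offers each agent a *tariff* $P_i:\mathbb R_+\to\mathbb R\cup\{+\infty\}$. This is any lower semicontinuous function that satisfies $P_i(0)=0$ and is bounded below by an affine function. The value $+\infty$ marks a quantity that is not for sale. The agents then choose quantities $x_i\ge0$ simultaneously, with payoffs

$$
u_i(\mathbf x)=\Big(a_i+\sum_{j}G_{ij}f(x_j)\Big)x_i-b_ix_i^2-P_i(x_i),\tag{1}
$$

where $a_i,b_i>0$. The model of [3] is the case $P_i(x)=p_ix$. As there, payments may be negative. We assume the following throughout.

**Assumption 1.** The function $f$ is twice continuously differentiable on $\mathbb R_+$, with $f(0)=0$, $f'(0)=1$, $f''<0$, and $f'(x)\to0$ as $x\to\infty$.

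It follows that $0<f'\le1$ and $f(x)=o(x)$ as $x\to\infty$. Both examples in [3], $\ln(1+x)$ and $0.1\ln(1+10x)$, satisfy the assumption. We place no bound on $\mathbf G$ relative to $\mathbf b$.

Let $\mathsf{NE}(\mathbf P)$ be the set of pure NE under the tariffs $\mathbf P$. The *optimal tariff problem* is

$$
R^\star:=\sup_{\mathbf P}\ \inf_{\mathbf x\in\mathsf{NE}(\mathbf P)}\ \sum_iP_i(x_i).\tag{2}
$$

A *$k$-item menu* is a tariff that is finite at no more than $k$ positive quantities. We write $R_k$ for the value of (2) when every tariff must be a $k$-item menu.

## III. Main Results

We first express (2) as a problem of ordering units. We then solve that problem, compare the solution with small menus, and show where tractability ends. All proofs are in the Appendix.

### A. Nash Equilibrium

A *schedule* $\sigma$ is a finite sequence $\mathbf 0=\mathbf x^0\le\mathbf x^1\le\dots\le\mathbf x^m$ in which each step raises exactly one coordinate. Its *endpoint* is $\mathbf x^m$. If step $r$ raises agent $i$ from $q$ to $q'$, its *value* is her willingness to pay for that increase:

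$$
\Big(a_i+\sum_jG_{ij}f(x_j^{r-1})\Big)(q'-q)-b_i(q'^2-q^2).
$$

Let $V(\sigma)$ be the total value of the steps. The next lemma is Segal's reduction [6] in our setting. We include a proof because our quantities are continuous and unbounded.

**Lemma 1.** *Every tariff profile has a pure NE. Moreover, $R^\star=\sup_\sigma V(\sigma)$, and $R_k$ is the same supremum over schedules with at most $k$ steps per agent. Neither value changes if the tariffs are required to induce a unique NE.*

In particular, $R_1$ is the best revenue from divide-and-conquer, with both the ranking and the quantities optimized.

Consider a schedule with endpoint $\mathbf x$. We call $(i,s)$ with $0<s\le x_i$ a *unit*. It is *sold* in the step that raises $i$ from $q$ to $q'$ with $q<s\le q'$. Write $(j,t)\prec(i,s)$ if $(j,t)$ is sold in an earlier step than $(i,s)$. Since $f(y)=\int_0^yf'(t)\,dt$,

$$
V(\sigma)=\sum_i(a_ix_i-b_ix_i^2)+\sum_{i\ne j}G_{ij}\iint_{(j,t)\prec(i,s)}f'(t)\,ds\,dt.\tag{3}
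$$

Thus the pair $(i,s),(j,t)$ earns $G_{ij}f'(t)$ in one order and $G_{ji}f'(s)$ in the other. Crediting each pair with the larger amount leads to

$$
K_{ij}(s,t):=\max\{G_{ij}f'(t),\,G_{ji}f'(s)\},
$$

$$
\Pi(\mathbf x):=\sum_i(a_ix_i-b_ix_i^2)+\sum_{i<j}\int_0^{x_i}\!\!\int_0^{x_j}K_{ij}(s,t)\,dt\,ds.\tag{4}
$$

Comparing (3) and (4) gives $V(\sigma)=\Pi(\mathbf x)-L(\sigma)$, where the *ordering loss* is

$$
L(\sigma):=\sum_{i\neq j}\iint_{(j,t)\prec(i,s)}\big(G_{ji}f'(s)-G_{ij}f'(t)\big)_+\,ds\,dt\ \ge0.\tag{5}
$$

### B. Optimal Tariffs

#### 1) Efficient Computation

The function $\Pi$ need not be concave. It becomes concave in the squared quantities, a device familiar from quadratic programs with sign-constrained cross terms (cf. [12]).

**Proposition 1.** *The map $\mathbf z\mapsto\Pi(\sqrt{z_1},\dots,\sqrt{z_n})$ is strictly concave on $\mathbb R^n_+$. The function $\Pi$ has a unique maximizer $\mathbf x^\star$, which is the unique nonnegative solution of*

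$$
2b_ix_i=a_i+\sum_{j\ne i}\int_0^{x_j}K_{ij}(x_i,t)\,dt,\qquad i=1,\dots,n.\tag{6}
$$

*Every $\mathbf x\ge\mathbf 0$ with $\nabla\Pi(\mathbf x)\ge\mathbf 0$ satisfies $\mathbf x\le\mathbf x^\star$.*

Hence $\mathbf x^\star$ is found by a convex program in $n$ variables. Alternatively, start from $\mathbf 0$ and repeatedly solve the $i$th equation of (6) for $x_i$, cycling through the agents. The root is unique and nondecreasing in the other coordinates. The iterates therefore increase, stay below $\mathbf x^\star$, and converge to it.

#### 2) Water-Filling Tariffs

We call $\mathbf G$ *reversible* if, for all distinct agents $i_1,\dots,i_\ell$ and with $i_{\ell+1}=i_1$,

$$
\prod_{r=1}^{\ell}G_{i_ri_{r+1}}=\prod_{r=1}^{\ell}G_{i_{r+1}i_r}.\tag{7}
$$

This is Kolmogorov's cycle condition [13], with one-way links allowed. It holds for undirected networks, and more generally when $G_{ij}=v_iS_{ij}w_j$ with $\mathbf S$ symmetric. It also holds for trees with arbitrary weights in the two directions, and for directed acyclic networks.

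Let $\xi_{ij}(s)$ be the length of the interval

$$
\{t\in[0,x_j^\star]:\ G_{ij}f'(t)>G_{ji}f'(s)\}.
$$

For $\varepsilon>0$, define the *water-filling tariff*

$$
P_i^\varepsilon(x):=\int_0^x\Big(a_i-2b_is+\sum_jG_{ij}f(\xi_{ij}(s))-\varepsilon\Big)ds\quad\text{for }x\le x_i^\star,\tag{8}
$$

and set $P_i^\varepsilon(x)=+\infty$ for $x>x_i^\star$.

**Theorem 1.** *On every network, $R^\star\le\Pi(\mathbf x^\star)$. Furthermore:*

1. *If $\mathbf G$ is reversible, then $R^\star=\Pi(\mathbf x^\star)$. For every $\varepsilon>0$, the tariffs (8) have $\mathbf x^\star$ as their unique NE and earn $\Pi(\mathbf x^\star)-\varepsilon\mathbf 1^\top\mathbf x^\star$.*
2. *If $\mathbf G$ is not reversible, then $R^\star<\Pi(\mathbf x^\star)$ whenever $\min_ia_i/b_i$ exceeds a constant depending only on $\mathbf G$ and $f$.*

The proof of part 1 shows that in any other NE, some agents would be waiting for one another around a cycle, which (7) forbids.

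On the links of an undirected network, $\xi_{ij}(s)=\min\{s,x_j^\star\}$. Up to $\varepsilon$, the marginal price of agent $i$'s unit $s$ is then

$$
a_i-2b_is+\sum_jG_{ij}f\big(\min\{s,x_j^\star\}\big).\tag{9}
$$

Each unit is priced as if all consumption levels rose together, with each agent stopping at her own target. This is the reason for the name.

Since $\mathbf x^\star$ is unique, any permutation of the agents that preserves $(\mathbf a,\mathbf b,\mathbf G)$ also preserves (8). The discrimination between identical agents found in [7] is therefore unnecessary here. For example, if $\mathbf G$ is undirected, $\mathbf a=\bar a\mathbf 1$, $\mathbf b=\bar b\mathbf 1$ and $\mathbf G\mathbf 1=\bar g\mathbf 1$, then one common tariff suffices and

$$
R^\star=n\int_0^{\bar x}\big(\bar a+\bar gf(s)-2\bar bs\big)\,ds,\qquad\text{where } 2\bar b\bar x=\bar a+\bar gf(\bar x).\tag{10}
$$

We can also compare $\mathbf x^\star$ with consumption under per-unit prices. The objective for that problem in [3] is

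$$
J(\mathbf x)=\sum_ix_i\Big(a_i+\sum_jG_{ij}f(x_j)-2b_ix_i\Big).
$$

**Corollary 1.** *If $\mathbf x$ maximizes $J$ over $\mathbb R_+^n$, or is an NE when the good is free, then $\mathbf x\le\mathbf x^\star$.*

Under water-filling, every agent thus consumes at least as much as she would if the good were given away to everyone.

#### 3) Divide-and-Conquer & Menu Size

The tariffs (8) offer a continuum of quantities, of which only the largest is bought. The others serve to remove bad equilibria. The next theorem measures how many are needed.

**Theorem 2.** *Let $\mathbf G\ne\mathbf 0$ be undirected. There is a constant $c>0$, depending on the game, such that for all $k\ge1$,*

$$
\cos^4\!\Big(\frac{\pi}{2k+2}\Big)\ \le\ \frac{R_k}{R^\star}\ \le\ 1-\frac{c}{k^2}.\tag{11}
$$

*The infimum of $R_1/R^\star$ over all such games is exactly $1/4$, already for two identical agents.*

The lower bound comes from offering agent $i$ the quantities $x_i^\star\sin^2\!\big(\tfrac{\pi l}{2k+2}\big)$, $l=1,\dots,k$. It does not depend on the network, the strength of interaction or $f$. Two items secure $9/16$ of the optimum, and nine items secure more than $95\%$. We do not claim that the constant is sharp for $k\ge2$. The examples approaching $1/4$ use strong interaction, whereas the strict loss in (11) holds at every strength.

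The loss is caused by concavity. If $f$ were linear and $\mathbf G$ undirected, (5) would vanish for every schedule, so one item per agent would suffice, in agreement with [10].

#### 4) General Directed Networks

Under diagonal dominance, per-unit pricing is a concave maximization on directed and undirected networks alike [3]. Tariffs behave differently.

**Theorem 3.** *Fix $f$ satisfying Assumption 1 and fix $\delta>0$. It is NP-hard to approximate $R^\star$ within a factor $2^n$. This holds even when $\mathbf a=\bar a\mathbf 1$, $\mathbf b=\bar b\mathbf 1$, $1\le G_{ij}\le1+\delta$ for all $i\ne j$, and $2\bar b$ exceeds every row and column sum of $\mathbf G$.*

The connection between ordering buyers and maximum acyclic subgraphs is known [8], [14]. The additional step here is to add a strong symmetric network that nearly equalizes the quantities. A single extra forward arc then changes the revenue by an exponential factor.

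## IV. Numerical Examples

**Two agents.** Take $f(x)=\ln(1+x)$, $a_i=2$, $b_i=1$ and $G_{12}=G_{21}=\bar g$. The table gives revenue per agent, computed from the first-order conditions and (10).

| $\bar g$ | Per-unit prices, $\max J/2$ | Divide-and-conquer, $R_1/2$ | Water-filling, $R^\star/2$ |
|---|---|---|---|
| $1$ | $0.795$ | $1.458$ | $1.543$ |
| $10$ | $63.9$ | $47.9$ | $98.6$ |

The first row satisfies the assumptions of [3]. In the second row, water-filling earns more than twice as much as divide-and-conquer. The per-unit revenue in that row is not guaranteed: the price $7.69$ exceeds $a_i$, so buying nothing is also an NE.

**Star graph.** The star used in [3] has $G_{1j}=\alpha$ and $G_{j1}=1-\alpha$ for each leaf $j$. It is a tree, so Theorem 1 applies for every $\alpha$. For $f(x)=\ln(1+x)$ and $0<\alpha<1$,

$$
\xi_{1j}(s)=\min\Big\{x_j^\star,\ \Big(\frac{\alpha(1+s)}{1-\alpha}-1\Big)_+\Big\}.
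$$

With linear interaction, the best order jumps from center-first to leaves-first at $\alpha=1/2$. With concave interaction, the order of the units shifts gradually with $\alpha$.

## V. Conclusions

We solved the optimal tariff problem for linear-quadratic games with concave interaction on reversible networks. On undirected networks, diminishing peer effects make it optimal to raise all agents together, and approaching them one at a time can forfeit up to three quarters of the revenue. On general directed networks the problem is inapproximable unless $\mathrm P=\mathrm{NP}$. The sharp worst-case constant for $k\ge2$ items, and the effect of menu size on directed reversible networks, remain open.

## Appendix

### A. Proof of Lemma 1

Fix the tariffs. For $e\ge0$, let $\beta_i(e)$ be the largest maximizer of $ex-b_ix^2-P_i(x)$ over $x\ge0$. It exists because this function is upper semicontinuous and tends to $-\infty$. Adding the optimality inequalities at two values of $e$ shows that $\beta_i$ is nondecreasing. Comparing with $x=0$ and using the affine lower bound on $P_i$ gives $\beta_i(e)\le C(1+e)$ for some constant $C$.

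Start from $\mathbf 0$ and let the agents update in cyclic order by

$$
x_i\leftarrow\beta_i\Big(a_i+\sum_jG_{ij}f(x_j)\Big).
$$

The iterates $\mathbf x^r$ are nondecreasing by induction. They are bounded, because $f(x)=o(x)$ makes every sufficiently large cube $[0,X]^n$ invariant. Let $\mathbf y$ be their limit.

Just after each update of agent $i$, we have $u_i(\mathbf x^r)\ge u_i(z,\mathbf x^r_{-i})$ for all $z$. The function $u_i$ is upper semicontinuous, and it is continuous in $\mathbf x_{-i}$ for each available $z$. The inequality therefore passes to the limit, and $\mathbf y$ is an NE.

An update never lowers the mover's payoff, so it raises her payment by at most the value of that step. After deleting idle updates, each initial segment of the process is a schedule. By lower semicontinuity,

$$
\sum_iP_i(y_i)\le\liminf_r\sum_iP_i(x_i^r)\le\sup_\sigma V(\sigma).
$$

Under $k$-item menus, each agent moves at most $k$ times. This proves both upper bounds.

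Conversely, take a schedule with $m$ steps and $\varepsilon>0$. Offer each agent exactly the quantities she visits, and let her payment rise in each step by the value of that step minus $\varepsilon$. Let $\mathbf y$ be an NE. Suppose that $\mathbf y\ge\mathbf x^{r-1}$ and that step $r$ raises $i$ from $q$ to $q'$. If $y_i<q'$, then $y_i=q$, and switching to $q'$ gains at least $\varepsilon$. Hence $\mathbf y\ge\mathbf x^r$. By induction, $\mathbf x^m$ is the unique NE, and it earns $V(\sigma)-m\varepsilon$. ∎

### B. Proof of Proposition 1 and Corollary 1

Let $K\ge0$ be continuously differentiable and nonincreasing in each argument, and put $\phi(u,v)=\int_0^u\int_0^vK(s,t)\,dt\,ds$. At a point with $u,v>0$, writing $K=K(u,v)$, we have

$$
\phi_{uu},\phi_{vv}\le0,\qquad\phi_{uv}=K,\qquad\phi_u\ge vK,\qquad\phi_v\ge uK.
$$

The Hessian of $\phi(\sqrt{z_1},\sqrt{z_2})$ at $(u^2,v^2)$ is congruent to

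$$
\begin{pmatrix}\phi_{uu}-\phi_u/u&K\\K&\phi_{vv}-\phi_v/v\end{pmatrix}.
$$

The diagonal entries are at most $-Kv/u$ and $-Ku/v$, so this matrix is negative semidefinite.

As $p\to\infty$, the kernels $\big((G_{ij}f'(t))^p+(G_{ji}f'(s))^p\big)^{1/p}$, which are of this type, converge uniformly to $K_{ij}$. Each double integral in (4) is therefore concave in $\mathbf z$. The terms $a_i\sqrt{z_i}-b_iz_i$ make the sum strictly concave.

Bounding the maximum in $K_{ij}$ by the sum gives

$$
\Pi(\mathbf x)\le\sum_i(a_ix_i-b_ix_i^2)+\sum_{i,j}G_{ij}x_if(x_j),
$$

which tends to $-\infty$ as $\|\mathbf x\|\to\infty$. Thus there is a unique maximizer, and

$$
\sup_{\mathcal C}\Pi<\Pi(\mathbf x^\star)\quad\text{for every closed }\mathcal C\subseteq\mathbb R_+^n\text{ with }\mathbf x^\star\notin\mathcal C.\tag{12}
$$

Since $\partial_i\Pi\ge a_i>0$ when $x_i=0$, the maximizer is positive and satisfies $\nabla\Pi=\mathbf 0$, which is (6). Conversely, a nonnegative solution of (6) is positive and gives a stationary point of the concave function of $\mathbf z$. It must therefore equal $\mathbf x^\star$.

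Now let $\nabla\Pi(\mathbf x)\ge\mathbf 0$, and suppose that $\lambda:=\max_jx_j/x_j^\star>1$, with the maximum attained at $i$. Since $K_{ij}$ is nonincreasing in both arguments,

$$
2b_ix_i\le a_i+\sum_{j\ne i}\int_0^{\lambda x_j^\star}K_{ij}(x_i^\star,t)\,dt<\lambda\Big(a_i+\sum_{j\ne i}\int_0^{x_j^\star}K_{ij}(x_i^\star,t)\,dt\Big)=2b_ix_i,
$$

a contradiction. This proves the proposition.

For the corollary, a maximizer of $J$ is positive, since $\partial_iJ>0$ when $x_i=0$. It therefore satisfies

$$
2b_ix_i=\frac{a_i}2+\sum_{j\ne i}\int_0^{x_j}\frac{G_{ij}f'(t)+G_{ji}f'(x_i)}2\,dt.
$$

An NE for the free good satisfies $2b_ix_i=a_i+\sum_{j\ne i}\int_0^{x_j}G_{ij}f'(t)\,dt$. Both integrands are at most $K_{ij}(x_i,t)$, so $\nabla\Pi(\mathbf x)\ge\mathbf 0$ in both cases. ∎

### C. Proof of Theorem 1

The bound $R^\star\le\Pi(\mathbf x^\star)$ follows from Lemma 1 and (5).

*Part 1.* Since $f'$ is continuous, positive and strictly decreasing, each $\xi_{ij}$ is continuous. Under (8), the derivative of agent $i$'s payoff in her own quantity, at a profile $\mathbf y\le\mathbf x^\star$, is

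$$
\varepsilon+\sum_jG_{ij}\big(f(y_j)-f(\xi_{ij}(y_i))\big).\tag{13}
$$

If $\mathbf y_{-i}=\mathbf x^\star_{-i}$, this is positive for all $y_i\in[0,x_i^\star]$. Hence $\mathbf x^\star$ is an NE.

Suppose that $\mathbf y$ is another NE, and let $U=\{i:y_i<x_i^\star\}$, which is nonempty. For $i\in U$, the derivative (13) is at most zero, so some $j\ne i$ has $y_j<\xi_{ij}(y_i)$. By the definition of $\xi_{ij}$,

$$
j\in U\qquad\text{and}\qquad G_{ij}f'(y_j)>G_{ji}f'(y_i).
$$

Choosing one such $j$ for every $i\in U$ produces a cycle in $U$. Multiply the strict inequalities around this cycle and cancel the positive factors $f'(y_i)$. The result contradicts (7), so the NE is unique.

To compute the revenue, note that

$$
\int_0^{x_i^\star}G_{ij}f(\xi_{ij}(s))\,ds=\int_0^{x_i^\star}\!\!\int_0^{x_j^\star}G_{ij}f'(t)\,\mathbb 1\{G_{ij}f'(t)>G_{ji}f'(s)\}\,dt\,ds.
$$

Ties have measure zero unless both weights vanish. The terms for $(i,j)$ and $(j,i)$ therefore add up to $\iint K_{ij}$, and the revenue is $\Pi(\mathbf x^\star)-\varepsilon\mathbf 1^\top\mathbf x^\star$. Letting $\varepsilon\to0$ gives $R^\star=\Pi(\mathbf x^\star)$.

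*Part 2.* Label and orient a cycle violating (7) as $1,\dots,\ell$, with indices modulo $\ell$, so that $\prod_rG_{r,r+1}>\prod_rG_{r+1,r}$. Choose numbers $c_r>G_{r+1,r}/G_{r,r+1}$ whose product is $1$. Since $f'$ takes every value in $(0,1)$, there are $s_r>0$ with $f'(s_{r+1})=c_rf'(s_r)$. By continuity, there are $\eta,\gamma>0$ such that the intervals $I_r=[s_r,s_r+\eta]$ satisfy

$$
G_{r,r+1}f'(v)-G_{r+1,r}f'(u)\ge\gamma\qquad\text{for all }u\in I_r,\ v\in I_{r+1}.
$$

Suppose that $a_i/(2b_i)>\max_rs_r+\eta$ for all $i$. Then $x_r^\star>s_r+\eta$ by (6). By (12), the values of schedules whose endpoint has $x_r\le s_r+\eta$ for some $r$ stay a fixed positive amount below $\Pi(\mathbf x^\star)$.

Every other schedule sells all units $(r,u)$ with $u\in I_r$. Draw $u_r\in I_r$ independently and uniformly. The earliest of the units $(r,u_r)$ precedes its successor on the cycle, so

$$
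\sum_r\Pr\big[(r,u_r)\prec(r+1,u_{r+1})\big]\ge1.
$$

By (5), $L(\sigma)\ge\gamma\eta^2$. Lemma 1 now gives $R^\star<\Pi(\mathbf x^\star)$. ∎

### D. Proof of Theorem 2

Write $\mathbf x=\mathbf x^\star$ and $\mu=-f''>0$, so that $f'(u)=\int_u^\infty\mu(\tau)\,d\tau$. By Theorem 1, $R^\star=\Pi(\mathbf x)>0$.

*Lower bound in (11).* Put $\omega=\pi/(2k+2)$ and $\theta=\cos^2\omega=\sin^2(k\omega)$. Let agent $i$ visit the quantities $x_i\sin^2(l\omega)$, $l=1,\dots,k$. Order the steps of all agents by increasing destination quantity, breaking ties arbitrarily. This schedule $\sigma$ has endpoint $\theta\mathbf x$. We show that $V(\sigma)\ge\theta^2\Pi(\mathbf x)$.

Since $K_{ij}(s,t)=G_{ij}f'(\min\{s,t\})$, for all $u,v\ge0$ we have

$$
\int_0^{u}\!\!\int_0^{v}K_{ij}=G_{ij}\int_0^\infty\mu(\tau)\big[uv-(u-\tau)_+(v-\tau)_+\big]d\tau.
$$

Consequently,

$$
\Pi(\theta\mathbf x)-\theta^2\Pi(\mathbf x)=\theta(1-\theta)\,\mathbf a^\top\mathbf x+\sum_{i<j}G_{ij}\int_0^\infty\mu(\tau)D_{ij}(\tau)\,d\tau,
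$$

where

$$
D_{ij}(\tau)=\theta^2(x_i-\tau)_+(x_j-\tau)_+-(\theta x_i-\tau)_+(\theta x_j-\tau)_+\ge0.
$$

Call a pair of units, one of $i$ and one of $j$, *inverted at $\tau$* if they lie on opposite sides of $\tau$ and the larger is sold first. Let $A_{ij}(\tau)$ be the area of the set of such pairs. Then (5) reads

$$
L(\sigma)=\sum_{i<j}G_{ij}\int_0^\infty\mu(\tau)A_{ij}(\tau)\,d\tau.
$$

Since $V(\sigma)=\Pi(\theta\mathbf x)-L(\sigma)$, it suffices to prove $A_{ij}(\tau)\le D_{ij}(\tau)$ for every $\tau>0$.

If $\tau\ge\theta x_j$, then agent $j$ has no unit above $\tau$, and every unit of $i$ above $\tau$ is sold after all steps of $j$. Hence $A_{ij}(\tau)=0$. The same holds if $\tau\ge\theta x_i$.

Otherwise, each of the two agents has exactly one step that starts at or below $\tau$ and ends above it. Name the agents so that this step comes later for $i$, and let it run from $q$ to $q'$. All units of $j$ below $\tau$ then precede all units of $i$ above $\tau$. An inverted pair must therefore have $s<\tau<t$ and $(j,t)\prec(i,s)$. The step selling $(i,s)$ has destination at least $t$, so it is the step from $q$ to $q'$. Thus $q<s<\tau<t\le\min\{q',\theta x_j\}$, which gives two bounds:

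$$
A_{ij}(\tau)\le(\tau-q)(q'-\tau),\qquad A_{ij}(\tau)\le\tau(\theta x_j-\tau).\tag{14}
$$

Write $q=x_i\sin^2\psi_0$, $\tau=x_i\sin^2\psi$ and $q'=x_i\sin^2\psi_1$, with $\psi_0\le\psi<\psi_1=\psi_0+\omega$. Then $(\tau-q)(q'-\tau)=x_i^2YZ$, where

$$
Y=\sin(\psi-\psi_0)\sin(\psi_1+\psi),\qquad Z=\sin(\psi_1-\psi)\sin(\psi+\psi_0).
$$

The product-to-sum formula gives $Y+Z=\sin(2\psi)\sin\omega$. From $YZ\le(Y+Z)^2/4$, we get

$$
(\tau-q)(q'-\tau)\le\tau(x_i-\tau)\sin^2\omega=(1-\theta)\,\tau(x_i-\tau).
$$

Averaging the two bounds in (14) with weights $\theta$ and $1-\theta$ yields

$$
A_{ij}(\tau)\le(1-\theta)\,\tau\big[\theta(x_i-\tau)+\theta x_j-\tau\big]=D_{ij}(\tau).
$$

By Lemma 1, $R_k\ge\theta^2R^\star$.

*Upper bound in (11).* Fix $i,j$ with $G_{ij}>0$. Let $d=\frac12\min\{x_i,x_j\}$ and $\mu_0=\min_{[0,d]}\mu>0$. By (12), schedules in which $i$ or $j$ ends at or below $d$ have value at most $R^\star-c_0$, for some $c_0>0$ independent of $k$.

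In any other schedule with at most $k$ steps per agent, the quantities visited by $i$ and $j$ cut $[0,d]$ into at most $2k$ intervals. Inside each interval $I$, all units of one agent precede all units of the other. The square $I\times I$ therefore contributes at least

$$
G_{ij}\mu_0\iint_{I\times I}(t-s)_+\,ds\,dt=\frac{G_{ij}\mu_0|I|^3}{6}
$$

to (5). By convexity, $L(\sigma)\ge G_{ij}\mu_0d^3/(24k^2)$. The two cases together give the bound.

*Sharpness for $k=1$.* Fix $\lambda\in(0,1)$. For $N\ge1$, take two agents with $a_i=1/N$, $b_i=1/2$ and $G_{12}=G_{21}=g:=N+\lambda$. Define $f$ by

$$
gf(y)=1-e^{-Ny}+\lambda N\ln(1+y/N).
$$

Assumption 1 holds. Also $gf(y)\le1+\lambda y$, and $gf(y)\to1+\lambda y$ for every $y>0$ as $N\to\infty$. By Lemma 1 and symmetry,

$$
R_1\le\max_{y_1,y_2}\Big\{\frac{y_1+y_2}N+y_2(1+\lambda y_1)-\frac{y_1^2+y_2^2}2\Big\}\ \longrightarrow\ \frac1{2(1-\lambda^2)}.
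$$

On the other hand, with $y=1/(1-\lambda)$, dominated convergence gives

$$
R^\star\ge\Pi(y,y)\ge2\int_0^ygf(s)\,ds-y^2\ \longrightarrow\ \frac1{1-\lambda}.
$$

Hence $\limsup_NR_1/R^\star\le1/(2+2\lambda)$, which tends to $1/4$ as $\lambda\to1$. ∎

### E. Proof of Theorem 3

The following form of the feedback arc set problem is NP-complete [15]. Given a digraph on $n_0$ vertices without loops or repeated arcs, and an integer $1\le\kappa_0\le n_0^2$, decide whether some ordering of the vertices has at least $\kappa_0$ forward arcs.

Add a disjoint acyclic digraph on $3n_0$ numbered vertices, with an arc $u\to v$ whenever $0<v-u\le n_0$. It has at least $2n_0^2$ arcs. Add their number to $\kappa_0$ to obtain $\kappa$. The new instance is equivalent to the old one and has $n=4n_0$ vertices. All its in-degrees and out-degrees are at most $n_0$, and $n_0<(2\kappa-1)/n$.

Let $E_{ij}=1$ if $j\to i$ is an arc, and $E_{ij}=0$ otherwise. Fix an integer $M\ge\max_{[0,1]}|f''|$, and set

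$$
W=\big\lceil\max\{8\kappa^2,1/\delta\}\big\rceil,\qquad N=W\binom n2+\kappa,\qquad t_0=\frac1{2NM}.
$$

Define the game by

$$
G_{ij}=W+E_{ij}\ \ (i\ne j),\qquad\bar b=\frac{N-1/2}{n},\qquad\bar a=\frac{2^{-n}t_0}{4n}.
$$

These numbers have polynomial bit length. Moreover, $2\bar b=W(n-1)+(2\kappa-1)/n$ exceeds every row and column sum of $\mathbf G$.

Suppose that some ordering has at least $\kappa$ forward arcs. Raise the agents to $t_0$, one at a time, in that order. Since $f(t_0)\ge t_0-Mt_0^2/2$,

$$
R^\star\ge Nt_0f(t_0)-\big(N-\tfrac12\big)t_0^2\ge t_0^2/4.\tag{15}
$$

Suppose instead that every ordering has at most $\kappa-1$ forward arcs. Take a schedule with endpoint $\mathbf x\ne\mathbf 0$, and let $X=\max_ix_i$ and $\Delta=X-\min_ix_i$. Using $f'\le1$ in (3),

$$
V(\sigma)\le\bar anX-\bar b\|\mathbf x\|^2+W\sum_{i<j}x_ix_j+S,\qquad S:=\sum_{i\ne j}E_{ij}\iint_{(j,t)\prec(i,s)}ds\,dt.
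$$

Extend the schedule to the endpoint $X\mathbf 1$, and draw one unit of each agent independently and uniformly from $(0,X]$. The order in which these units are sold is an ordering of the vertices. Its expected number of forward arcs is at least $S/X^2$, so $S\le(\kappa-1)X^2$.

Next, $\|\mathbf x\|^2/n\ge X^2-2X\Delta$ gives

$$
\begin{aligned}
\bar b\|\mathbf x\|^2-W\sum_{i<j}x_ix_j&=\frac W2\sum_{i<j}(x_i-x_j)^2+\big(\kappa-\tfrac12\big)\frac{\|\mathbf x\|^2}n\\
&\ge4\kappa^2\Delta^2-2\kappa X\Delta+\big(\kappa-\tfrac12\big)X^2\\
&\ge\big(\kappa-\tfrac34\big)X^2.
\end{aligned}
$$

Therefore $V(\sigma)\le\bar anX-X^2/4\le\bar a^2n^2$, and Lemma 1 gives

$$
R^\star\le4^{-n}t_0^2/16.\tag{16}
$$

The bounds (15) and (16) differ by a factor $4^{n+1}$, so a $2^n$-approximation decides the instance. Finally, dividing $\bar a$, $\bar b$ and $\mathbf G$ by $W$ divides every schedule value by $W$, and places all off-diagonal weights in $[1,1+\delta]$. ∎
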